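# LU factorization with errors: faster correction and erroneous permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give Monte Carlo algorithms, over an arbitrary field, that repair a triangular factorization of an $n\times n$ matrix with $k$ wrong entries, using only the matrix and the faulty factors. Let $t$ be the size of this input. Dumas, van der Hoeven, Pernet and Roche achieved time $\tilde O(t+\min\{kn,k^{\omega-2}n^{4-\omega}\})$ for matrices with generic rank profile, and left erroneous pivoting open. We reach this bound for every matrix, for PLUQ decompositions with lexicographic pivoting and errors in all four factors. For invertible matrices with generic rank profile we also improve the bound itself: time $(t+k)^{4/3+o(1)}$ always suffices, and time $n^{2+o(1)}$ suffices whenever $k\le n^{4/3}$. The first of these results comes from an equivalence with sparse matrix multiplication.

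## 1 Introduction

A result that is almost right should be cheaper to repair than to recompute. Freivalds' test [10] detects a wrong matrix product in linear time, and a growing body of work asks how quickly the wrong entries can also be found and fixed. Three lines of this work matter here.

**Correcting products.** An unreliable machine or server may return a product with some corrupted entries. Gąsieniec et al. [12] and Roche [20] correct them without redundant data, by techniques related to Pagh's compressed multiplication [19]. Roche also treats inverses.

**Sparse outputs.** A sparse result can be viewed as a corruption of the zero matrix. Abboud, Bringmann, Fischer and Künnemann [1] multiply matrices in time depending only on the number of nonzero entries in the inputs and the output. See [4] for another approach, and [2] for a further speedup over the nonnegative integers.

**Correcting factorizations.** Dumas, van der Hoeven, Pernet and Roche [8] correct LU factorizations of matrices with generic rank profile (GRP). To our knowledge their bound is still the best for this problem. It lags behind the current bounds for products, and their algorithm allows pivoting only when the permutations are known to be right. Removing that restriction is the first open problem in their conclusion.

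### 1.1 Our setting

We are given $A\in\mathbb F^{n\times n}$ and a candidate factorization, written in calligraphic letters. The number $k$ of errors is unknown, and their positions are arbitrary.

If $A$ is invertible with GRP, meaning that all its leading principal minors are nonzero, the target is the unique factorization $A=LU$ with $L$ unit lower triangular and $U$ upper triangular.

A general matrix has many decompositions $A=PLUQ$, so we fix a pivoting rule. A decomposition is *lexicographic* if each pivot is the first nonzero entry, in the original row-major order, of the current Schur complement. This standard rule reveals the rank profile matrix [9]. It determines $PL$, $UQ$ and the pivot positions, leaving free only the order of the rows and columns without a pivot.

We pad $L$ and $U$ with zeros to size $n\times n$. Each permutation is a list giving the position of every row of $A$ in $L$, or of every column of $A$ in $U$. Then $k$ is the number of entries in which $(\mathcal P,\mathcal L,\mathcal U,\mathcal Q)$ differs from the nearest lexicographic decomposition. **A wrong entry of a permutation counts as one error**, even though it misplaces a whole row or column. The candidate need not have the right rank. Rectangular matrices are handled by padding $A$ with zeros.

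### 1.2 General outline and main results

*General notations.* We write $\#M$ for the number of nonzero entries of $M$, and put $t=n+\#A+\#\mathcal L+\#\mathcal U$. The submatrix on rows $I$ and columns $J$ is $M[I,J]$, and $*$ stands for all indices. Time counts operations on field elements and indices, and random sampling has unit cost. The notation $\tilde O$ hides powers of $\log(n/\varepsilon)$, where $\varepsilon$ is the failure probability. Comparisons are made for constant $\varepsilon$; the dependence on $\varepsilon$ in [8] is finer than ours.

Let $\omega\in(2,3]$ be any feasible exponent for square matrix multiplication. Let $\omega(a,b,c)$ be the optimal exponent for products of shape $n^a\times n^b\times n^c$. Following [18, 22], it is shown in [3, Theorem 1.2] that over every field, for $a\ge b\ge c\ge0$,

$$
\omega(a,b,c)\le
\begin{cases}
a+b&\text{if }c(a+b)\le ab,\\[2pt]
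\dfrac{(ab+bc+ca)^2}{4abc}&\text{otherwise.}
\end{cases}\tag{1}
$$

We use (1) only to obtain numerical exponents.

Call $\tau\ge1$ a *sparse product exponent* if matrices over $\mathbb F$ can be multiplied in randomized time $\tilde O(m^\tau)$, where $m$ counts the nonzero entries of the inputs and the output. By [1, Theorem 1.4], every $\tau>1+\mu/(1+\mu)$ qualifies, where $\omega(\mu,1,1)=2\mu+1$. By (1) we have $\mu=1/2$, so every $\tau>4/3$ qualifies.

The bound to be improved, proved in [8] under the GRP assumption, is

$$
\tilde O\big(t+\min\{kn,\;k^{\omega-2}n^{4-\omega}\}\big).\tag{2}
$$

*Arbitrary matrices.* Section 2 recalls a sparse recovery tool. In Section 3 we correct a lexicographic PLUQ decomposition of any matrix within the bound (2), with errors in all four factors (Theorem 1). For $k\le n^{1+\delta}$ with $0\le\delta\le1$, the time is also at most $n^{2+\delta^2/4+o(1)}$. The algorithm learns the permutations during the elimination, and it postpones pivots with many errors until they can be treated in a batch.

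*Generic rank profile.* Section 4 gives two faster bounds for invertible GRP matrices (Theorem 2). The first is

$$
\tilde O\big((t+k)(k+1)^{\tau-1}\big).
$$

When $t$ and $k$ are of order $n$, this is $n^{4/3+o(1)}$, whereas (2) is quadratic. A converse reduction shows that, in terms of $t+k$, LU correction has exactly the exponent of sparse matrix multiplication.

The second bound, for $k\le n^{1+\delta}$ and any $0\le\delta\le\sigma\le1$, is

$$
n^{\max\{\omega(\sigma,1,1),\;1-\sigma+\omega(\sigma,1,\delta)\}+o(1)}.
$$

It is $n^{2+o(1)}$ for up to $n^{4/3}$ errors, which is essentially optimal on dense inputs. With current exponents, (2) gives this only for $k\le n^{1+o(1)}$. Rectangular multiplication alone does not explain the gain (Remark 1).

The table lists the exponents, rounded up, that (1) yields for dense inputs and $k=n^{1+\delta}$.

| | $\delta=1/3$ | $\delta=1/2$ | $\delta=3/4$ |
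|---|---|---|---|
| Bound (2) of [8], GRP | 2.084 | 2.125 | 2.188 |
| Theorem 1, any matrix | 2.028 | 2.063 | 2.141 |
| Theorem 2, invertible GRP | 2 | 2.028 | 2.122 |
| Correcting one product [1, 4] | 2 | 2 | 2.084 |

## 2 Sparse recovery

We assume that $n\ge2$ is a power of two, padding with zeros in Section 3 and with an identity block in Section 4. A *dyadic interval* is obtained from $[n]=\{1,\dots,n\}$ by repeated halving.

The following hashing construction is standard (compare [6, 19]). We include a proof valid over every field.

**Lemma 1.** *For each power of two $x\le n$ and each $\eta\in(0,1)$, there are a random $0/1$ matrix $W_x$ and a decoder with the following properties, where $\tilde O$ hides powers of $\log(n/\eta)$.*

1. *$W_x$ has $n$ rows, $\tilde O(x)$ columns, and $\tilde O(1)$ nonzero entries per row.*
2. *Given $fW_x$ for a row vector $f$, the decoder runs in time $\tilde O(x)$.*
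3. *For any fixed $f$, with probability at least $1-\eta$, the decoder returns $f$ if $\#f\le x$, and returns $f$ or reports failure otherwise.*

*Proof.* Number the coordinates from $0$ to $n-1$, and let $\nu$ be a large enough multiple of $\log(n/\eta)$. Take $\nu$ independent uniformly random maps from the coordinates to $8x$ buckets. For each map and bucket, $fW_x$ contains the sum of the entries of $f$ in that bucket. For each bit position, it also contains this sum restricted to the coordinates having that bit set. Finally, $W_x$ has $\nu$ check columns, uniform in $\{0,1\}^n$.

From each bucket, the decoder reads the coordinate whose set bits are those with a nonzero restricted sum. It assigns to each coordinate read the majority value among the sums of its $\nu$ buckets, or zero if there is no majority. All other coordinates are set to zero. The resulting vector $\hat f$ is returned if it agrees with $f$ on the check columns.

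Suppose $\#f\le x$. For a given map, the bucket of a coordinate $j$ contains another element of the support of $f$ with probability at most $1/8$. By Hoeffding's inequality and a union bound, with probability at least $1-\eta/2$, every $j$ avoids this for more than half of the maps. Then every element of the support is read and every majority is right, so $\hat f=f$.

For any $f$, the vector $\hat f$ is independent of the check columns. A wrong $\hat f$ is therefore accepted with probability at most $2^{-\nu}\le\eta/2$. ∎

We call $uW_x$ the *sketch of $u$ at level $x$*. For a column vector $l$ the sketch is $W_x^\top l$. To *decode $u$ from a guess $\tilde u$* is to apply the decoder to $uW_x-\tilde uW_x$ and add $\tilde u$ to the result.

We will apply Lemma 1 only to polynomially many vectors that are independent of the $W_x$. With $\eta=(\varepsilon/n)^{O(1)}$, we may thus assume that no decoding is wrong, and that a failure at level $x$ implies more than $x$ errors in the guess.

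## 3 Arbitrary matrices

In this section we sample from a subset $\Xi\subseteq\mathbb F$ whose size is a sufficiently large fixed power of $n/\varepsilon$. If $\mathbb F$ is too small, we pass to an extension of degree $O(\log(n/\varepsilon))$. This costs a factor $\tilde O(1)$ and does not change the factorization.

### 3.1 Lexicographic elimination

It is convenient to leave rows and columns in place, in the spirit of [15]. Start with $R=A$. For $i=1,2,\dots$, let $u_i=R[i,*]$ and proceed as follows.

- If $u_i=0$, let $l_i$ be the unit vector $e_i$.
- Otherwise $i$ is a *pivot row*. Let $j_i$ be the first nonzero position of $u_i$, put $l_i=R[*,j_i]/u_i[j_i]$, and subtract $l_iu_i$ from $R$.

A pivot step clears row $i$ and column $j_i$, and they remain zero afterwards. Hence $A=\Lambda S$, where $\Lambda$ has columns $l_i$ and $S$ has rows $u_i$, and:

- **(E1)** $\Lambda$ is unit lower triangular, and $l_i=e_i$ whenever $u_i=0$.
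- **(E2)** If $u_i\ne0$ has first nonzero position $j_i$, then $u_q[j_i]=0$ for all $q>i$.

These properties characterize the factorization, also for rectangular matrices. Indeed, they force $u_1=A[1,*]$. If this row is nonzero, they force $A[*,j_1]=l_1u_1[j_1]$. Subtracting $l_1u_1$ and continuing gives uniqueness.

Let $p(i)$ be the number of pivot rows up to $i$. Every lexicographic decomposition satisfies $(PL)[*,p(i)]=l_i$ and $(UQ)[p(i),*]=u_i$ for each pivot row $i$. It therefore suffices to compute $\Lambda$ and $S$.

The next lemma shows that known terms $l_qu_q$ may be removed in any order. This is what allows us to postpone a pivot.

**Lemma 2.** *Let $D\subseteq[n]$ and $R=A-\sum_{q\in D}l_qu_q$. Let $I$ be an initial segment of $[n]\setminus D$, let $I^\circ$ be its set of pivot rows, and let $J=\{j_i:i\in I^\circ\}$.*

1. *The matrices $\Lambda[I,I]$ and $S[I^\circ,J]$ are invertible, and*
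$$R[I,*]=\Lambda[I,I]\,S[I,*],\qquad R[*,J]=\Lambda[*,I^\circ]\,S[I^\circ,J].$$
2. *$J$ is the column rank profile of $R[I,*]$, that is, the set of its columns outside the span of the preceding ones.*
3. *$\Lambda[I,I]$ and $S[I,J]$ can be computed from $R[I,J]$ in time $O(|I|^\omega)$.*

*Proof.* We have $R=\sum_{q\notin D}l_qu_q$. An index $q\notin D\cup I$ exceeds every element of $I$. So $l_q$ vanishes on $I$ by (E1), and $u_q$ vanishes on $J$ by (E2). This gives both identities. The matrix $\Lambda[I,I]$ is unit triangular. The matrix $S[I^\circ,J]$ becomes triangular with nonzero diagonal when its columns are ordered by pivot row.

The matrices $R[I,*]$ and $S[I,*]$ have the same column dependencies. Up to row order, the latter is in echelon form with leading positions $J$. This proves item 2.

The factorization $R[I,J]=\Lambda[I,I]S[I,J]$ satisfies (E1) and (E2), so it is the lexicographic one. The rank of any leading submatrix equals the number of pivots in it, since the left factor is unit lower triangular and the nonzero rows of the right factor have distinct leading positions. The pivots thus form the rank profile matrix of $R[I,J]$, which is computable in time $O(|I|^\omega)$ [9]. Once the pivot rows and columns are moved to the front in order, an LU factorization without pivoting and a triangular solve give the factors at the same cost. ∎

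### 3.2 Guessing through erroneous permutations

To decode $u_i$ we need a good guess for it. Row $p(i)$ of $\mathcal U$ has nearly the right entries, but $\mathcal Q$ may put them in the wrong places.

We treat this as prediction with expert advice [16], where the columns of $\mathcal U$ are the experts. Our selection rule is modelled on randomized marking [11]. We save time by learning from a sample of the rows only, as in label-efficient prediction [5].

Fix a power of two $b\le n$. Cut $[n]$ into $n/b$ *blocks* of consecutive rows, and choose independently a uniformly random *probe* in each. The *predictor* visits the blocks in order. Once told the pivot rows of a block, it outputs guesses $(\tilde l_i,\tilde u_i)$ for them. If the probe is a pivot row, the predictor is then told its true pair $(l_i,u_i)$. Other probes are ignored.

We describe the rule for $\tilde u_i$. The rule for $\tilde l_i$ is its transpose, using the rows of $\mathcal L$ and the list $\mathcal P$.

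Choose a uniformly random order on the $n$ experts. Each column $j$ of $A$ has a nonempty *pool* of experts, whose first member $c(j)$ is its *leader*. The guess is

$$\tilde u_i[j]=\mathcal U[p(i),c(j)].$$

Initially the pool contains only the expert that $\mathcal Q$ assigns to $j$. After a probe $i$, every expert $c$ with $\mathcal U[p(i),c]\ne u_i[j]$ leaves the pool. If the pool becomes empty, it is refilled with all $n$ experts and a new *epoch* begins.

Let $\kappa_i$ be the number of wrong entries in $(\tilde l_i,\tilde u_i)$, with $\kappa_i=0$ for rows without a pivot. Let $\kappa$ be the sum of all $\kappa_i$, and let $\kappa^*$ be their sum over the probes.

**Lemma 3.** *We have*

$$\mathbb E\,\kappa=b\,\mathbb E\,\kappa^*,\qquad \mathbb E\,\kappa^*=O\big((k/b+\min\{k,n\})\log n\big).$$

*The guesses can be computed in total time $\tilde O(t+k+\kappa+n\kappa^*)$, with failure probability $O(n^4/|\Xi|)$.*

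*Proof.* The guesses for a block are independent of its probe. This gives the first identity.

Fix a lexicographic decomposition at distance $k$ from the candidate, and let $\pi(j)$ be the position of column $j$ in its factor $U$. Put $y_j=1$ if $\mathcal Q$ assigns another position to $j$, and $y_j=0$ otherwise. Let $z_j$ count the probes on which expert $\pi(j)$ is wrong about column $j$. Each such event comes from a distinct wrong entry of $\mathcal U$, and each row is a probe with probability $1/b$. Hence

$$\sum_jy_j\le\min\{k,n\},\qquad\sum_j\mathbb E\,z_j\le k/b.$$

Now condition on the probes. The pools are then fixed, independently of the random order. If $y_j=z_j=0$, the leader of $j$ is never wrong on a probe.

Otherwise, the leader is wrong on at most one probe in the initial epoch. Every later epoch that ends contains a probe on which $\pi(j)$ is wrong, so there are at most $z_j+1$ later epochs. When a probe shrinks the pool from $a$ members to $a'$, the leader is wrong with probability

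$$\frac{a-a'}a\le\frac1{a'+1}+\dots+\frac1a.$$

Each epoch therefore contributes at most $1+\ln n$ expected mistakes. Column $j$ contributes $O((y_j+z_j)\log n)$ in all. Summing over $j$, and arguing likewise for $\mathcal L$, proves the second bound.

For the implementation, keep for each expert the list of columns that it leads. Then $\tilde u_i$ is formed in time $O(1+\#\mathcal U[p(i),*]+\#\tilde u_i)$. These costs sum to $O(t+k+\kappa)$.

We do not store the pools, only the leaders and the starting times of the epochs. Draw a weight $\zeta_i\in\Xi$ for each probe. For every column $j$ and expert $c$, keep the running sums of $\zeta_iu_i[j]$ and of $\zeta_i\,\mathcal U[p(i),c]$, recording a value whenever a nonzero term is added. By binary search, we can compare the two sums over any range of probes in time $\tilde O(1)$. A disagreement in that range is missed with probability at most $1/|\Xi|$, and there are at most $n^4$ choices of column, expert and range.

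A leader changes only after being wrong on a probe. We then test all experts on the current epoch and find the new leader in time $\tilde O(n)$. This happens $\kappa^*$ times. ∎

### 3.3 Locating the pivots of a block

To apply Lemma 2 we must find $J$ without forming $R[I,*]$. We search for all its elements simultaneously, by bisection on compressed intervals of columns. Related uses of random projections appear in [21] for bisection and in [7] for rank-preserving compression.

Draw $\xi_1,\dots,\xi_n$ independently from $\Xi$. For a dyadic interval $G$ and $y\le|G|$, let $Z_{G,y}$ be the $n\times y$ matrix whose row $j$ is $(\xi_j,\xi_j^2,\dots,\xi_j^y)$ for $j\in G$, and zero otherwise.

For a row vector $u$, the entries of $uZ_{G,|G|}$ are the first $|G|$ coefficients of the power series $\sum_{j\in G}u[j]\xi_j/(1-\xi_jz)$. Fast polynomial arithmetic computes them in time $\tilde O(|G|)$. So all the products $uZ_{G,y}$ are available after $\tilde O(n)$ operations.

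**Lemma 4.** *Let $T\in\mathbb F^{h\times n}$ be independent of the $\xi_j$. With probability at least $1-2n^3/|\Xi|$, its column rank profile can be found using $\log_2n$ products $TZ$ and $\tilde O(h^\omega)$ further operations. Each $Z$ is a concatenation of matrices $Z_{G,y}$ with at most $2h$ columns in total.*

*Proof.* Let $V_G$ be the span of the columns of $T$ to the left of $G$. Let $\rho=\rho(G)$ be the rank of $T[*,G]$ modulo $V_G$. This is the number of profile columns in $G$.

Express the columns of $T[*,G]$ modulo $V_G$ in a basis, obtaining a $\rho\times|G|$ matrix $C$ of rank $\rho$. The Cauchy–Binet formula gives

$$\det\big(C\,Z_{G,\rho}[G,*]\big)=\sum_{X\subseteq G,\ |X|=\rho}\det C[*,X]\cdot\det(\xi_j^a)_{j\in X,\,1\le a\le\rho}.$$

The last determinant is a nonzero polynomial, and each of its monomials involves exactly the variables indexed by $X$. Different terms thus cannot cancel, and the sum is a nonzero polynomial of degree at most $n^2$.

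By the Schwartz–Zippel lemma and a union bound over fewer than $2n$ intervals, none of these polynomials vanishes, with the stated probability. In that case, for every $G$ and every $y\ge\rho(G)$, the columns of $TZ_{G,y}$ and of $T[*,G]$ span the same space modulo $V_G$.

We maintain a list of intervals of equal length that covers the profile, together with upper bounds on their values of $\rho$ that sum to at most $h$. We start from $[n]$ with the bound $h$. In each round, replace every interval by its two halves $G$. For each half, let $y$ be the minimum of $|G|$ and the bound of its parent. Concatenate the $Z_{G,y}$ from left to right into $Z$.

Omitted intervals have $\rho=0$. By induction from left to right, the columns of $TZ$ up to and including those for $G$ span the same space as the columns of $T$ up to the end of $G$. So the column rank profile of $TZ$, computed in time $O(h^\omega)$, gives every $\rho(G)$. Keep the intervals with $\rho(G)>0$, with these exact values as bounds. After $\log_2n$ rounds the intervals are singletons. ∎

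### 3.4 Correcting a PLUQ decomposition

We use one algorithm for few errors and another for many. In both, $R$ is an unevaluated difference, and its sketches are obtained from stored sketches of the known terms.

**Algorithm 1: `RowEC`.** Start the predictor with $b=1$. For $i=1,\dots,n$, with $R=A-\sum_{q<i}l_qu_q$:

1. Decode $u_i=R[i,*]$ at level $1$ from the guess $0$. If the result is $0$, set $l_i=e_i$ and go to the next row.
2. Obtain $(\tilde l_i,\tilde u_i)$ from the predictor.
3. Decode $u_i$ from $\tilde u_i$ at levels $1,2,4,\dots$ until success, and read off $j_i$.
4. Decode $l_i=R[*,j_i]/u_i[j_i]$ from $\tilde l_i$ in the same way.
5. Give $(l_i,u_i)$ to the predictor. Store their sketches at all levels, in sparse form.

The second algorithm keeps unfinished rows in queues $K_b,K_{2b},\dots,K_n$. To *try* a set of pivot rows of $I$ at level $x$, it computes

$$
\begin{aligned}
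S[I,*]\,W_x&=\Lambda[I,I]^{-1}\big(R[I,*]\,W_x\big),\\
W_x^\top\Lambda[*,I^\circ]&=\big(W_x^\top R[*,J]\big)\,S[I^\circ,J]^{-1}.
\end{aligned}\tag{3}
$$

For each row $i$ of the set, it then decodes $u_i$ and $l_i$ from their guesses. The row is *finished* if both decodings succeed.

**Algorithm 2: `BlockEC`$(b)$.** Start the predictor with block size $b$. Let $D$ and all queues be empty. Precompute all $AW_x$, $W_x^\top A$ and $AZ_{G,|G|}$. For each block $B$, in order:

1. Let $I$ be the union of $B$ and the queues, and let $R=A-\sum_{q\in D}l_qu_q$.
2. Find $J$ by Lemma 4. Form $R[I,J]$, and compute $\Lambda[I,I]$ and $S[I,J]$.
3. Finish the rows $i\in B$ without a pivot by setting $(l_i,u_i)=(e_i,0)$. Obtain guesses for the other rows of $B$, and put these rows in $K_b$.
4. If the probe is a pivot row, try it at levels $b,2b,\dots$ until it is finished. Remove it from $K_b$ and give its pair to the predictor.
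5. For $x=b,2b,\dots,n$: if $|K_x|\ge b$ or $B$ is the last block, try $K_x$ at level $x$ and empty it, moving its unfinished rows to $K_{2x}$.
6. Add the finished rows $q$ to $D$, and store all $u_qW_x$, $W_x^\top l_q$ and $u_qZ_{G,|G|}$.

**Theorem 1.** *Let $A\in\mathbb F^{n\times n}$ be arbitrary, and let $(\mathcal P,\mathcal L,\mathcal U,\mathcal Q)$ differ from a lexicographic PLUQ decomposition of $A$ in $k$ entries. Without knowing $k$, one can compute a lexicographic PLUQ decomposition of $A$, with probability at least $1-\varepsilon$, in time*

$$\tilde O\big(t+\min\{kn,\;k^{\omega-2}n^{4-\omega}\}\big).$$

*If $k\le n^{1+\delta}$ with $0\le\delta\le1$, time $\tilde O\big(n^{1-\delta+\omega(\delta,1,\delta)+o(1)}\big)$ also suffices. By (1), this exponent is at most $2+\delta^2/4+o(1)$.*

*Proof.* We first establish correctness. The guesses defined in Section 3.2 do not depend on the $W_x$. So Lemma 1 applies to all the vectors $u_i$, $u_i-\tilde u_i$ and $l_i-\tilde l_i$. When these decodings and the predictor behave as specified, `RowEC` performs the elimination of Section 3.1.

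In `BlockEC`, each row of an earlier block is in $D$ or in a queue. Thus $I$ is an initial segment of $[n]\setminus D$, and Lemma 2 justifies step 2 and (3). Decoding at level $n$ cannot fail, so all rows are finished by the end.

In a run where step 2 always returns the true $J$, the successive matrices $R[I,*]$ do not depend on the $\xi_j$. There are at most $n$ of them, and Lemma 4 applies to each. By our choices of $\eta$ and $\Xi$, a union bound makes the total failure probability in Lemmas 1, 3 and 4 smaller than any prescribed fixed power of $\varepsilon/n$. We now bound the costs in the absence of such failures.

*Cost of `RowEC`.* The sketch

$$R[i,*]W_x=A[i,*]W_x-\sum_{q<i}\Lambda[i,q]\,(u_qW_x)$$

is computed and decoded in time $\tilde O(\#A[i,*]+\#\tilde u_i+x\,\#\Lambda[i,*])$. The last level used is at most $1+2\kappa_i$. Since $\#\Lambda=O(t+k)$ and $\#\Lambda[i,*]\le n$, all rows together cost $\tilde O(t+k+n\kappa)$.

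The columns are analysed in the same way, with $S[*,j_i]$ in place of $\Lambda[i,*]$, because the $j_i$ are distinct. For $b=1$, Lemma 3 gives $\kappa^*=\kappa$ and $\mathbb E\kappa=O(k\log n)$. The cost bound, including the predictor, therefore has expectation $\tilde O(t+kn)$.

*Cost of `BlockEC`.* Let $C_b\ge nb$ bound both $b^\omega$ and the cost of a product of shape $b\times n\times b$. Precomputation, step 6 and the sketching of guesses cost $\tilde O(n^2)$ in total.

After step 5 every queue has fewer than $b$ rows, so always $|I|=O(b\log n)$. For any matrix $Z$ that we use,

$$R[I,*]Z=(AZ)[I,*]-\Lambda[I,D]\,\big(S[D,*]Z\big),$$

and both $AZ$ and $S[D,*]Z$ can be read from storage. The matrices $R[I,J]$ and $W_x^\top R[*,J]$ are obtained similarly. Hence step 2 costs $\tilde O(C_b)$, and one trial at level $x$ costs $\tilde O((x/b)C_b)$.

For a probe $i$, step 4 stops at a level at most $b+2\kappa_i$. All probes together cost $\tilde O((n/b+\kappa^*/b)C_b)$.

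In step 5, level $b$ is tried at most once per block, and the last block tries each level once. Both contributions are $\tilde O((n/b)C_b)$. Any other trial, at a level $x>b$, involves at least $b$ rows that failed at level $x/2$. Each of them has $\kappa_i>x/2$. A row passes through $K_x$ at most once, so there are at most $2\kappa/(bx)$ such trials. They cost $\tilde O(\kappa C_b/b^2)$ per level.

Since $C_b\ge nb$ and $t+k+\kappa=O(n^2)$, the total, including the predictor, is

$$\tilde O\Big(\big(n+\kappa^*+\kappa/b\big)\,C_b/b\Big).$$

By Lemma 3, its expectation is $\tilde O((n+k/b)\,C_b/b)$.

*Choice of $b$.* For $k\le n$, the minimum in the statement is $kn$, and `RowEC` attains it. For $k>n$, let $b$ be the least power of two that is at least $\min\{k/n,n\}$. Then $k/b=O(n)$. Splitting into square products gives $C_b=O(nb^{\omega-1})$, so the expectation is

$$\tilde O(n^2b^{\omega-2})=\tilde O(k^{\omega-2}n^{4-\omega}).$$

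For the second claim, take $b$ within a factor two of $n^\delta$ and $C_b=n^{\omega(\delta,1,\delta)+o(1)}$.

Finally, interleave $O(\log(2/\varepsilon))$ independent copies of `RowEC` and of each `BlockEC`$(b)$, and return the first output. With probability at least $1-\varepsilon/2$, no copy suffers a failure. By Markov's inequality, each copy with the right parameter has a cost bound at most twice its expectation with probability at least $1/2$. Some copy does so with probability at least $1-\varepsilon/2$. ∎

## 4 Faster correction under generic rank profile

Now $A$ is invertible with GRP, so $\Lambda=L$ and $S=U$. The candidates $\mathcal L$ and $\mathcal U$ are unit lower triangular and upper triangular, respectively.

We keep the recursive Crout schedule of [8] and make two changes. The triangular solves use sparse sketches. In addition, we carry sketches of whole columns of $L$ and whole rows of $U$ through the recursion, so that those with few errors are repaired before any triangular solve reaches them.

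### 4.1 Sparse error-correcting triangular solves

Let $XT=C-MN$, where $X$ is a $b\times b$ block of $L$ on dyadic intervals and $T$ is invertible and upper triangular. We know $C,M,N,T$ and a candidate $\mathcal X$.

The restriction to erroneous columns below is taken from [8], and the doubling schedule follows [4]. Here $W_x$ is restricted to the rows that $X$ occupies.

**Algorithm 3: `SparseTrsmEC`.** Let $J$ contain all columns of $X$. For $x=1,2,4,\dots$, while $J\neq\emptyset$:

1. $H\leftarrow W_x^\top C[*,J]-(W_x^\top M)\,N[*,J]-(W_x^\top\mathcal X)\,T[*,J]$.
2. $H\leftarrow H\,T[J,J]^{-1}$.
3. Apply the decoder to each column of $H$. On success, add the result to that column of $\mathcal X$ and remove the column from $J$.

Step 2 uses the usual recursion: solve for the first half of the columns, update the second half by one product, and solve for it.

**Lemma 5.** *If the decodings behave as in Lemma 1, Algorithm 3 turns $\mathcal X$ into $X$. At the start of a stage $x\ge2$, every column in $J$ has more than $x/2$ errors; in particular $x\le b$. If $\mathcal X$ has $k'$ errors and*

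$$m=b+k'+\#C+\#M+\#N+\#T+\#\mathcal X,$$

*then the algorithm can be run in time $\tilde O(m(k'+1)^{\tau-1})$ for any sparse product exponent $\tau$.*

*Proof.* Inductively, $X-\mathcal X$ vanishes outside the columns $J$. Hence

$$(C-MN-\mathcal XT)[*,J]=(X-\mathcal X)[*,J]\;T[J,J].$$

The matrix $T[J,J]$ is triangular with nonzero diagonal. After step 2, the columns of $H$ are therefore the sketches of the remaining error columns. Lemma 1 gives correctness and the claim about $J$.

Sketching the operands costs $\tilde O(m)$ per stage and produces $\tilde O(m)$ nonzero entries. At stage $1$ the matrix $H$ has $\tilde O(1)$ rows, so classical sparse arithmetic takes time $\tilde O(m)$. At later stages $x|J|\le2k'$, so $H$ has $\tilde O(k')$ positions.

Consider any product whose factors have $m'$ nonzero entries and whose result has $K$ positions. Each inner index accounts for at most $2K$ nonzero entries of the factors. Split the inner indices into $O(1+m'/K)$ groups with $O(K)$ nonzero entries each. Multiplying group by group and adding the results costs

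$$\tilde O\big((m'+K)K^{\tau-1}\big).\tag{4}$$

Repetition and majority voting make the failure probability of these products negligible.

Bound (4) handles step 1. In step 2, the products at one recursion depth use disjoint blocks of $T[J,J]$ and disjoint ranges of columns of $H$. Their values of $m'+K$ sum to $\tilde O(m)$, and each has $K=\tilde O(k')$. Summing (4) over the depths and stages completes the proof. ∎

### 4.2 Recursive Crout with checksums

Fix a power of two $s\le n$, and initialize two global arrays

$$\Gamma=W_s^\top A,\qquad\Delta=AW_s.$$

The elimination transforms them into $W_s^\top L$ and $UW_s$. They resemble the checksums of algorithm-based fault tolerance [14], except that the corrector builds them itself. Their updates are scheduled as in relaxed multiplication [13].

The checksum of a column of $L$ is known exactly even when it cannot be decoded. Columns with many errors therefore do not disturb the checksums of later columns.

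**Algorithm 4: `ChecksumCroutEC`$(I)$.** Here $I$ is a dyadic interval, initially $[n]$, and $I_0$ is the set of indices preceding $I$.

If $I=\{i\}$:

1. $a\leftarrow A[i,i]-L[i,I_0]\,U[I_0,i]$ and $\Gamma[*,i]\leftarrow\Gamma[*,i]/a$.
2. At level $s$, decode $L[*,i]$ from the sketch $\Gamma[*,i]$ and the guess $\mathcal L[*,i]$. Decode $U[i,*]$ from $\Delta[i,*]$ and $\mathcal U[i,*]$. Overwrite each guess whose decoding succeeds.
3. $\mathcal U[i,i]\leftarrow a$.

Otherwise, let $I_1,I_2$ be the halves of $I$:

4. Call `ChecksumCroutEC`$(I_1)$.
5. Correct $\mathcal L[I_2,I_1]$ by Algorithm 3, using
$$L[I_2,I_1]\,U[I_1,I_1]=A[I_2,I_1]-L[I_2,I_0]\,U[I_0,I_1].$$
6. Correct $\mathcal U[I_1,I_2]$ by the transposed algorithm, using
$$L[I_1,I_1]\,U[I_1,I_2]=A[I_1,I_2]-L[I_1,I_0]\,U[I_0,I_2].$$
7. Subtract $\Gamma[*,I_1]\,U[I_1,I_2]$ from $\Gamma[*,I_2]$, and subtract $L[I_2,I_1]\,\Delta[I_1,*]$ from $\Delta[I_2,*]$.
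8. Call `ChecksumCroutEC`$(I_2)$.

Operands written as blocks of $L$ or $U$ are read from the parts of $\mathcal L$ and $\mathcal U$ that are already corrected.

**Theorem 2.** *Let $A\in\mathbb F^{n\times n}$ be invertible with GRP, and let $\mathcal L,\mathcal U$ differ from its LU factors in $k$ entries. With probability at least $1-\varepsilon$, Algorithm 4 recovers $L$ and $U$ within the following bounds.*

**(a)** *With $s=1$, and for any sparse product exponent $\tau$, the time is*

$$\tilde O\big((t+k)(k+1)^{\tau-1}\big).$$

**(b)** *If $k\le n^{1+\delta}$ with $0\le\delta\le\sigma\le1$, and $n^\sigma\le s<2n^\sigma$, the time is*

$$\tilde O\big(n^{\max\{\omega(\sigma,1,1),\;1-\sigma+\omega(\sigma,1,\delta)\}+o(1)}\big).$$

*In particular, $k\le n^{4/3}$ errors are corrected in time $\tilde O(n^{2+o(1)})$.*

*Proof.* We show by induction that on entry to a call, $\mathcal L[I,I_0]$ and $\mathcal U[I_0,I]$ are correct, and

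$$
\begin{aligned}
\Gamma[*,I]&=W_s^\top\big(A[*,I]-L[*,I_0]\,U[I_0,I]\big),\\
\Delta[I,*]&=\big(A[I,*]-L[I,I_0]\,U[I_0,*]\big)W_s.
\end{aligned}
$$

We show at the same time that on exit, $\mathcal L[I,I]$ and $\mathcal U[I,I]$ are correct, $\Gamma[*,I]=W_s^\top L[*,I]$, and $\Delta[I,*]=U[I,*]W_s$.

The entry conditions hold at the root. At a leaf, $A=LU$ gives $a=U[i,i]$, and the two expressions in parentheses equal $a\,L[*,i]$ and $U[i,*]$. So steps 1–3 are valid and establish the exit conditions.

At an internal node, the entry conditions for $I_1$ are inherited. After step 4, all operands needed in steps 5 and 6 are correct. Steps 5–7 then establish the entry conditions for $I_2$, and step 8 completes the exit conditions for $I$.

Only correct values are ever written. Every vector given to the decoder is zero, or is an original error column or row restricted to a dyadic interval. This is a fixed family of $O(n^2)$ vectors, so Lemma 1 applies.

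*Proof of (a).* Store the matrices in search trees, both by rows and by columns. With $s=1$ the sketches have length $\tilde O(1)$. The initialization, the leaves and all executions of step 7 then cost $\tilde O(t+k)$.

At a node $I$, steps 5 and 6 involve only rows $I$ of $\mathcal L$, columns $I$ of $\mathcal U$, and $A[I,I]$. The intervals at one depth are disjoint, so the parameters $m$ of Lemma 5 sum to $O(t+k)$ at each depth. Since every $k'$ is at most $k$, the bound follows.

*Proof of (b).* We now use dense products. For $1\le x,y,z\le n$, put

$$\mathsf M(x,y,z)=n^{\omega(\log_nx,\,\log_ny,\,\log_nz)}.$$

A product of this shape costs $\mathsf M(x,y,z)\,n^{o(1)}$. This holds uniformly in the shape, as one sees by rounding the exponents up to a fine grid. We omit the factors $n^{o(1)}$ and $\tilde O(1)$ from now on.

We use the standard properties of rectangular exponents [17]. The function $\mathsf M$ is symmetric and nondecreasing, and $\log\mathsf M$ is convex in the logarithms of its arguments. Moreover, $\mathsf M(x,y,1)=xy$, and $\mathsf M(\lambda x,y,z)\le\lambda\,\mathsf M(x,y,z)$ for $\lambda\ge1$. In particular,

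$$(c/c')\,\mathsf M(x,c',c')\le\mathsf M(x,c,c)\qquad(1\le c'\le c).\tag{5}$$

Indeed, the logarithm of the left side is convex in $\log c'$, and the inequality holds at both endpoints.

Fix a depth, and let $b=|I_1|$. There are at most $n/b$ nodes at this depth. By (5), their executions of step 7 cost

$$(n/b)\,\mathsf M(s,b,b)\le\mathsf M(s,n,n).$$

In Algorithm 3, sketching, decoding and the whole of stage $1$ cost $bn$ per call, hence $n^2$ per depth. The initialization and the leaves also cost $n^2$.

It remains to bound a stage $x\ge2$ of step 5 over all nodes $v$ at this depth. Step 6 is symmetric. Let $c_v=|J|$ at this stage, and ignore the nodes with $c_v=0$. The products and, by (5), the triangular solve cost $\mathsf M(x,n,c_v)$ at node $v$.

A column in $J$ has more than $x/2$ errors in the current block. It was therefore not repaired at its leaf, so it had more than $s$ errors altogether. Different nodes involve different columns. Put $d=n^\delta\le s$ and $y=\max\{x,s\}$. Then

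$$\sum_vc_v\le\frac{2k}{y}\le\frac{2nd}{y}.\tag{6}$$

Suppose first that $b\ge s$. Then $y\le b$ by Lemma 5, and (6) gives

$$\sum_v\mathsf M(x,n,c_v)\le\sum_v\frac ys\Big(1+\frac{c_v}d\Big)\mathsf M(s,n,d)\le\frac{3n}{s}\,\mathsf M(s,n,d).$$

Suppose next that $b<s$, so that $x\le b$ and $y=s$. With $d_b=\max\{1,db/s\}$, inequality (6) gives

$$\sum_v\mathsf M(x,n,c_v)\le\sum_v\Big(1+\frac{c_v}{d_b}\Big)\mathsf M(b,n,d_b)\le\frac{3n}{b}\,\mathsf M(b,n,d_b).$$

The logarithm of $(n/b)\mathsf M(b,n,d_b)$ is convex in $\log b$, because $\log d_b$ is convex and $\log\mathsf M$ is convex and nondecreasing. At $b=1$ this quantity equals $n^2$. At $b=s$ it equals $(n/s)\mathsf M(s,n,d)\ge n^2$. It is therefore bounded by the latter value throughout.

There are $O(\log^2n)$ pairs of a depth and a stage. The total cost is thus

$$\mathsf M(s,n,n)+(n/s)\,\mathsf M(s,n,d),$$

as claimed. For $\sigma=1/2$ and $\delta=1/3$, bound (1) gives $\omega(\sigma,1,1)=2$ and $\omega(\sigma,1,\delta)=3/2$. Both exponents then equal $2$. ∎

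**Remark 1.** Inserting rectangular multiplication into the algorithm of [8] does not give part (b). If the errors fill $n^{1-\delta}$ diagonal blocks of size $n^\delta$, that algorithm performs on the order of $n^{1-\delta}$ separate products of shape about $n^\delta\times n\times n^\delta$. For these, (1) gives the exponent $2+\delta^2/4$, which exceeds $2$ for every $\delta>0$. The checksums let all these blocks share one sketch.

**Remark 2.** Interleaving the $O(\log n)$ choices of $s$ gives the best bound without knowing $k$. The table in Section 1.2 uses $\sigma=0.5$, $0.631$ and $0.8153$.

**Remark 3.** Take $\mathcal L$ to be the identity and $\mathcal U=0$. Part (a) then computes the LU factorization of an invertible GRP matrix from scratch in time $m^{4/3+o(1)}$, where $m=\#A+\#L+\#U$. No sparsity of the intermediate Schur complements is needed.

### 4.3 Comparison with matrix products

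The usual embedding of a product into a factorization gives a converse to Theorem 2(a).

**Corollary 3.** *Let $\tau\ge1$. LU factorizations of invertible GRP matrices over $\mathbb F$ can be corrected in randomized time $\tilde O((t+k)^\tau)$ if and only if $\tau$ is a sparse product exponent over $\mathbb F$.*

*Proof.* One direction is Theorem 2(a). For the other, let $X$ and $Y$ be given. After deleting unused indices and padding, we may assume that they are square of dimension $O(\#X+\#Y)$. Writing $\mathrm I$ for the identity matrix, we have

$$
\begin{bmatrix}\mathrm I&0&Y\\-X&\mathrm I&0\\0&0&\mathrm I\end{bmatrix}
=\begin{bmatrix}\mathrm I&0&0\\-X&\mathrm I&0\\0&0&\mathrm I\end{bmatrix}
\begin{bmatrix}\mathrm I&0&Y\\0&\mathrm I&XY\\0&0&\mathrm I\end{bmatrix}.
$$

All leading principal minors of the left side equal $1$. Replacing $XY$ by zero on the right gives a candidate with $t=O(\#X+\#Y)$ and $k=\#(XY)$. Correcting it reveals $XY$. ∎

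If $X$ has only $n^\delta$ nonzero rows, the same embedding shows that correcting $n^{1+\delta}$ errors in dimension $3n$ is at least as hard as a product of shape $n^\delta\times n\times n$. So the last row of the table cannot be beaten without faster rectangular multiplication.

## 5 Conclusion

Under lexicographic pivoting, the bound of [8] holds for every matrix and tolerates errors in the permutations. For invertible matrices with generic rank profile, correction has the same exponent in $t+k$ as sparse matrix multiplication, and it takes almost quadratic time for up to $n^{4/3}$ errors.

The following questions remain open:

- Can almost quadratic time be extended from $n^{4/3}$ to $n^{3/2}$ errors, as it can for products?
- Do the bounds of Theorem 2 hold when the permutations contain errors?
- Can Theorem 1 be extended to other pivoting rules, or to a rule that the corrector does not know?
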